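\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{definition}[theorem]{\sc Definition}
\newtheorem{remark}[theorem]{\sc Remark}
\newtheorem{example}[theorem]{\sc Example}

\begin{document}

\title{Cooperation Events under Incomplete Information on the Discount Factors: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two players repeat a game. Each knows his own discount factor, but not necessarily his opponent's, and cooperating is not a best response to the punishment. Maor (2010) characterized, by explicit thresholds on beliefs, when it is a Bayesian equilibrium for each player to play grim trigger on a given event and a one-shot equilibrium outside it. We give a short self-contained proof, in which one recursion replaces the examination of deviations. The statement is Maor's, with two corrections that we show to be needed. An inequality sign in the definition of one threshold is reversed, and the necessity part assumes, as the original proof does, that cooperating types have positive discount factors.
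\end{abstract}

\section{Introduction}

Grim trigger sustains cooperation in the repeated Prisoner's Dilemma when both players are known to be patient. If patience is private information, a player who cooperates must also consider it likely enough that his opponent will do so. How likely? Maor (2010, Theorem 3.3) answered this for general two-player games and arbitrary belief spaces, assuming that each player knows his own discount factor and that cooperating is not a best response to the punishment. A type who cooperates must be patient, and must assign probability at least $f_i$ to cooperation by the opponent. A type who does not cooperate must assign it probability at most $g_i$. Both thresholds are explicit functions of the player's own discount factor.

Maor's proof goes through five families of deviations and computes the discounted payoff of each. It needs separate arguments that a cooperating type gains nothing by postponing a deviation beyond the second stage, and that the payoff of a non-cooperating type who cooperates for $k$ stages is monotone in $k$.

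In this paper we compute the best-response payoff directly. After the first stage a player knows how his opponent will behave: either he faces grim trigger, or he faces permanent punishment. His best-response payoff at any belief is therefore given by a one-stage maximization with a single unknown, the best-response payoff against grim trigger. The same equation, at belief $1$, determines this unknown. Both directions of the theorem are then read off from that equation. It covers all randomized and history-dependent deviations at once, and the time of a deviation never appears.

The printed statement needs two corrections. First, the inequality that defines the set $H_i^3$ in Maor (2010) must be reversed; inequality (4) and the examples of that work agree with the corrected sign. Second, the original proof of necessity uses that the discount factor is positive, although the model allows it to be $0$. Section \ref{sec examples} shows that the statement is false if either correction is omitted. Remark \ref{rem} gives the exact condition at discount factor $0$, so no case of the model is left open.

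The closest later work we know of is Maor and Solan (2015). Their Theorem 3.2 is the case of the Prisoner's Dilemma, which we recover in Example \ref{ex pd}, and they also discuss general games.\footnote{Our comparison of proofs is with Maor (2010). We have not had access to the appendix of Maor and Solan (2015), where their Theorem 3.2 is proved, or to their section on general games.} Blonski and Spagnolo (2015) compare grim trigger with permanent defection in order to measure the risk of cooperating. The tool we use is classical: it is the principle of optimality of Bellman (1957). Adding continuation values to the one-shot game is standard since Abreu, Pearce and Stacchetti (1990), and Chassang and Takahashi (2011) use it under incomplete information. The thresholds, the division into two cases, and the observation that a cooperating type must give cooperation positive probability are all from Maor (2010). Our contribution is the shorter derivation and the two corrections. The proof relies on no result from these works.

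\section{The Model}

Let $\Gamma$ be a two-player game with finite action sets $A_i$ and payoff functions $u_i$, extended to mixed actions (for infinite action sets see Remark \ref{rem}). We write $j$ for the opponent of $i$. Fix a mixed Nash equilibrium $\sigma$ and a pure profile $\tau$ such that, for $i=1,2$, $u_i(\tau)>u_i(\sigma)$ and $\tau_i$ is not a best response to $\sigma_j$. In particular, $\sigma_i$ gives probability $0$ to $\tau_i$.

Let $(\Omega,\Sigma)$ be a measurable space of states of the world. At $\omega$, player $i$ has a discount factor $\lambda_i(\omega)\in[0,1)$ and a belief $P_i(\cdot\mid\omega)$ on $\Omega$. Both depend measurably on $\omega$, and he knows both. No common prior is assumed. His \emph{types} are the level sets of $\omega\mapsto P_i(\cdot\mid\omega)$, and \emph{$i$-measurable} refers to the sub-$\sigma$-algebra of $\Sigma$ generated by his types and by $\lambda_i$.

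The game $\Gamma$ is repeated infinitely often with observed actions, and player $i$ evaluates a stream of payoffs $(u_i^t)$ by $\sum_{t\ge1}\lambda_i(\omega)^{t-1}u_i^t$. A \emph{course of action} maps finite histories to mixed actions, and a \emph{strategy} chooses a course of action $i$-measurably in $\omega$. A pair of strategies is a \emph{Bayesian equilibrium} if, for every $i$ and $\omega$, the course of action of player $i$ at $\omega$ maximizes his expected payoff under $P_i(\cdot\mid\omega)$.

\begin{definition}
The course of action $\sigma_i^*$ plays $\sigma_i$ at all stages. The \emph{grim-trigger} course of action $\tau_i^*$ plays $\tau_i$ if all previous actions of player $j$ were $\tau_j$, and $\sigma_i$ otherwise. Given $i$-measurable events $K_i$, $i=1,2$, let $\eta^*(K_1,K_2)$ be the profile in which player $i$ follows $\tau_i^*$ on $K_i$ and $\sigma_i^*$ outside $K_i$. If it is a Bayesian equilibrium, $K_1$ and $K_2$ are \emph{cooperation events}.
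\end{definition}

We measure payoffs relative to $u_i(\sigma)$. For a pure or mixed action $b$ of player $i$, set
$$
x_i(b):=u_i(b,\tau_j)-u_i(\sigma),\qquad
y_i(b):=u_i(\sigma)-u_i(b,\sigma_j)\ge0,
$$
and let $c_i:=x_i(\tau_i)/(1-\lambda_i)$, a function of $\omega$. The identity
$$
c_i-x_i(b)=\frac{u_i(\tau)}{1-\lambda_i}-\Big(u_i(b,\tau_j)+u_i(\sigma)\frac{\lambda_i}{1-\lambda_i}\Big)
$$
translates our formulas into those of Maor (2010). \emph{From now on, the letter $a$ ranges over the pure actions of player $i$ other than $\tau_i$.} Player $i$ is patient on the event
$$
\Lambda_i:=\{\omega\mid c_i(\omega)\ge x_i(a)\text{ for all }a\}.
$$
Since $x_i(\tau_i)>0$, this is the event $\{\lambda_i\ge\lambda_i^0\}$, where $\lambda_i^0$ is the least discount factor for which these inequalities hold.

\section{Main Result: The Cooperation Events}

\subsection{The Characterization}

In the following formulas a minimum over the empty set equals $1$. On $\Lambda_i$ define
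$$
f_i:=\max_{a:\;y_i(a)<y_i(\tau_i)}\ \frac{y_i(\tau_i)-y_i(a)}{c_i-x_i(a)+y_i(\tau_i)-y_i(a)}.
$$
The values of $f_i$ outside $\Lambda_i$ play no role, and we set them to $1$. Put $h_i(a):=x_i(\tau_i)+\lambda_ix_i(a)-x_i(\sigma_i)$ and $g_i:=\min\{g_i^1,g_i^2,g_i^3\}$, where
\begin{align*}
g_i^1&:=\min_{a:\;x_i(a)>x_i(\sigma_i)}\ \frac{y_i(a)}{y_i(a)+x_i(a)-x_i(\sigma_i)},\\
g_i^2&:=\frac{y_i(\tau_i)}{y_i(\tau_i)+c_i-x_i(\sigma_i)}\quad\text{if }c_i>x_i(\sigma_i),\quad\text{and }g_i^2:=1\text{ otherwise},\\
g_i^3&:=\min_{a:\;h_i(a)>0}\ \frac{y_i(\tau_i)}{y_i(\tau_i)+h_i(a)}.
\end{align*}
These are Maor's thresholds, except that the index set $H_i^3$ of the last minimum is printed there with $h_i(a)<0$. They are Borel functions of $\lambda_i$, and hence $i$-measurable.

\begin{theorem}
\label{main}
In the model of Section 2, let $K_i$ be an $i$-measurable event for $i=1,2$. The profile $\eta^*(K_1,K_2)$ is a Bayesian equilibrium if, for $i=1,2$,
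\begin{enumerate}
\item[(a)] $K_i\subseteq\Lambda_i$;
\item[(b)] $P_i(K_j\mid\omega)\ge f_i(\omega)$ for all $\omega\in K_i$;
\item[(c)] $P_i(K_j\mid\omega)\le g_i(\omega)$ for all $\omega\notin K_i$.
\end{enumerate}
If $\lambda_i>0$ on $K_i$ for $i=1,2$, these conditions are also necessary.
\end{theorem}

\subsection{Proof of Theorem \ref{main}}

Fix $i$ and $\omega$, omit them from $x,y,c,h,\lambda$, and put $p:=P_i(K_j\mid\omega)$. Subtracting a constant from $u_i$ does not affect best responses, so assume $u_i(\sigma)=0$. An action $b$ now earns $x(b)$ against $\tau_j$ and $-y(b)\le0$ against $\sigma_j$.

Let $v(q)$ be the supremum of player $i$'s payoff, over all his courses of action, when player $j$ follows $\tau_j^*$ with probability $q$ and $\sigma_j^*$ otherwise. It is finite because $\lambda<1$. If the first-stage profile is $\tau$, then player $j$ is following $\tau_j^*$ and has not been triggered, so the best continuation is worth $v(1)$. After any other first stage player $j$ plays $\sigma_j$ forever, and the best continuation is worth $0$. Player $i$ observes which case occurred, and randomizing his first action only averages over pure ones. Hence
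\begin{equation}
\label{rec}
v(q)=\max\Big\{\max_a\big[qx(a)-(1-q)y(a)\big],\ \ q\big(x(\tau_i)+\lambda v(1)\big)-(1-q)y(\tau_i)\Big\}.
\end{equation}
At $q=1$ this says that $v(1)\ge\max_ax(a)$ and $(1-\lambda)v(1)\ge x(\tau_i)$, with at least one equality. That is,
\begin{equation}
\label{one}
v(1)=\max\big\{c,\ \max_ax(a)\big\}.
\end{equation}
In particular, $v(1)=c$ exactly when $\omega\in\Lambda_i$.

The prescribed course of action is optimal at $\omega$ if and only if its payoff is at least every term on the right of (\ref{rec}) with $q=p$. To solve these inequalities, note that for $\alpha\ge0$ and $q\in[0,1]$,
\begin{equation}
\label{lin}
q\beta\le(1-q)\alpha\quad\Longleftrightarrow\quad\beta\le0\ \text{ or }\ q\le\frac{\alpha}{\alpha+\beta}.
\end{equation}

\noindent\textbf{Case 1:} $\omega\in K_i$. The course of action $\tau_i^*$ earns $pc-(1-p)y(\tau_i)$. Since $c=x(\tau_i)+\lambda c$, it is optimal if and only if
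\begin{gather}
(1-p)\big(y(\tau_i)-y(a)\big)\le p\big(c-x(a)\big)\quad\text{for all }a,\label{now}\\
p\lambda\big(v(1)-c\big)\le0.\label{later}
\end{gather}
If $\omega\in\Lambda_i$, then (\ref{later}) holds, and (\ref{lin}) with $q=1-p$ shows that (\ref{now}) is equivalent to $p\ge f_i(\omega)$. If $\omega\notin\Lambda_i$ and $\lambda>0$, then (\ref{later}) forces $p=0$, and then (\ref{now}) fails because $\tau_i$ is not a best response to $\sigma_j$. This accounts for (a) and (b).

\medskip
\noindent\textbf{Case 2:} $\omega\notin K_i$. The course of action $\sigma_i^*$ never plays $\tau_i$, so it earns $px(\sigma_i)$. Substituting (\ref{one}) in (\ref{rec}), we see that it is optimal if and only if, for all $a$,
\begin{align*}
p\big(x(a)-x(\sigma_i)\big)&\le(1-p)y(a),\\
p\big(c-x(\sigma_i)\big)&\le(1-p)y(\tau_i),\\
p\,h(a)&\le(1-p)y(\tau_i).
\end{align*}
By (\ref{lin}), these three lines say $p\le g_i^1$, $p\le g_i^2(\omega)$ and $p\le g_i^3(\omega)$, which is (c). $\Box$

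\begin{remark}
\label{rem}
\normalfont
\begin{enumerate}
\item If $\omega\in K_i$ and $\lambda_i(\omega)=0$, then (\ref{later}) is vacuous. The exact condition at such a state is therefore (\ref{now}) alone: $\tau_i$ is a best response in $\Gamma$ to the mixed action $p\tau_j+(1-p)\sigma_j$.
\item If player $i$ has two actions, the assumption $\lambda_i>0$ can be dropped. Indeed, (\ref{now}) then reads $(1-p)y(\tau_i)\le p(c-x(\sigma_i))$. This implies $p>0$ and $c\ge x(\sigma_i)$, so $\omega\in\Lambda_i$.
\item For infinite action sets with bounded measurable payoffs, the same proof applies with suprema and infima in place of maxima and minima. The thresholds remain Borel in $\lambda_i$, since $f_i$ is a supremum of continuous functions on $[\lambda_i^0,1)$ and $g_i$ is an infimum of continuous functions on $[0,1)$.
\end{enumerate}
\end{remark}

\section{Examples}
\label{sec examples}

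The games in this section are symmetric, with $\sigma=(D,D)$ and $\tau=(C,C)$. The tables give the payoffs of the row player.
$$
\Gamma_1:\
\begin{array}{c|cc}
 &D&C\\ \hline
D&1&4\\
C&0&3
\end{array}
\qquad
\Gamma_2:\
\begin{array}{c|cc}
 &D&C\\ \hline
D&1&5\\
C&0&3
\end{array}
\qquad
\Gamma_3:\
\begin{array}{c|ccc}
 &D&C&N\\ \hline
D&1&0&0\\
C&0&3&0\\
N&-2&4&0
\end{array}
$$

The first example recovers Theorem 3.2 of Maor and Solan (2015).

\begin{example}
\label{ex pd}
\normalfont
In $\Gamma_1$ we have $c_i=2/(1-\lambda_i)$, $x_i(D)=3$ and $y_i(C)=1$. Thus $\Lambda_i=\{\lambda_i\ge1/3\}$ and $g_i^1=1$. Outside $\Lambda_i$ we get $g_i=1$, and on $\Lambda_i$,
$$
f_i=g_i^2=\frac{1-\lambda_i}{2\lambda_i}\le\frac1{3\lambda_i}=g_i^3.
$$
The ratio $(1-\lambda_i)/(2\lambda_i)$, read as $+\infty$ at $\lambda_i=0$, exceeds $1$ outside $\Lambda_i$. By Theorem \ref{main} and Remark \ref{rem}(2), $K_1$ and $K_2$ are cooperation events exactly when, for $i=1,2$, $K_i\subseteq\Lambda_i$ and $P_i(K_j\mid\cdot)$ is at least this ratio on $K_i$ and at most this ratio outside $K_i$.
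\end{example}

The second example shows that the sign in $H_i^3$ has to be corrected.

\begin{example}
\normalfont
In $\Gamma_2$ let $\lambda_1=\lambda_2=1/8$ at all states. Then $h_i(D)=2+\frac48-4=-\frac32$. With the printed condition $h_i(a)<0$ we would get $g_i^3=1/(1-\frac32)=-2$, and (c) would fail for $K_1=K_2=\emptyset$. But $\eta^*(\emptyset,\emptyset)$ repeats a Nash equilibrium of $\Gamma_2$, so it is a Bayesian equilibrium.
\end{example}

The last example shows that (a) need not hold in equilibrium when a cooperating type has discount factor $0$.

\begin{example}
\normalfont
In $\Gamma_3$ let $\Omega=\{0,1\}^2$ and $\lambda_1=\lambda_2=0$. Player $i$ knows $\omega_i$. If $\omega_i=0$ he is certain that $\omega_j=0$, and if $\omega_i=1$ he considers the two values of $\omega_j$ equally likely. Take $K_i=\{\omega_i=1\}$. Only the first stage matters. Outside $K_i$, player $i$ expects $D$, so $D$ is optimal. On $K_i$, the actions $D$, $C$ and $N$ earn $1/2$, $3/2$ and $1$, so $C$ is optimal. Hence $\eta^*(K_1,K_2)$ is a Bayesian equilibrium. However, $c_i=2<3=x_i(N)$, so $\Lambda_i$ is empty.
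\end{example}

\end{document}
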